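# A Simple Proof for Continual Counting under User-level Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dong, Luo, and Yi [6] showed that the running count of an infinite stream can be released under pure user-level differential privacy (DP) with error proportional, up to logarithmic factors, to the largest user contribution so far. Their proof follows this contribution with a chain of sparse vector instances, and restarts a private counter whenever the estimate changes. We give a short, self-contained proof of the same bound that needs neither step. Our mechanism adds Laplace noise once to a fixed table of counts, and everything else is post-processing. The same argument shows that its error matches, up to a constant, the bound for the best truncation threshold in hindsight.**

***Index Terms*—Differential privacy, Continual counting, User-level privacy**

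## I. Introduction

A service that publishes a running count seldom knows how active its users will become. Its input is an infinite stream $D=((x_1,u_1),(x_2,u_2),\dots)$, where $x_t$ is either an item of user $u_t$ or a dummy $\perp$. Let $D_t$ be the prefix of length $t$, and let $n_u(t)$ be the number of items of user $u$ in $D_t$. The count and the maximum contribution are

$$F_{\rm cnt}(D_t)=\sum_u n_u(t),\qquad \kappa(D_t)=\max_u n_u(t).$$

At every time $t$, a mechanism must produce an estimate $\widetilde F_{\rm cnt}(D_t)$ from $D_t$ alone. Two streams are *neighbors* if one results from the other by replacing any subset of one user's items with $\perp$. The mechanism satisfies *$\varepsilon$-user-DP* if passing to a neighbor changes the probability of any event about the whole output sequence by a factor of at most $e^\varepsilon$. *Event-DP* is the case of one item per user.

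### A. Previous work on event-DP

The binary mechanism of Dwork et al. [9] and Chan et al. [2] perturbs the counts of dyadic time intervals and assembles each prefix from $O(\log t)$ of them. Its error at time $t$ is $O(\varepsilon^{-1}\log^{1.5}t\cdot\log(1/\beta))$ with probability $1-\beta$. We use this construction and prove what we need about it.

### B. Previous work on user-DP

Fix $\varepsilon,\theta>0$, a failure probability $\beta$, and a time $t$. Write $\kappa=\kappa(D_t)$ and

$$\mathrm{Noise}(\tau)=\frac{\tau(\log\tau+2)^{1+\theta}}{\varepsilon\theta}\log^{1.5}t\cdot\log\frac1\beta,
\qquad
B=\frac{\kappa(\log\kappa+2)^{1+\theta}}{\varepsilon\theta}\log\frac t\beta .$$

The main theorem of Dong, Luo, and Yi [6, Theorem III.3] gives an $\varepsilon$-user-DP mechanism that needs no prior bound on $t$ or $\kappa$. With probability $1-\beta$, it truncates each user at a threshold $\tilde\tau_t\le2\kappa$, and incurs noise $O(\mathrm{Noise}(\tilde\tau_t))$ and a negative bias $O(B)$. Since $B\le2\,\mathrm{Noise}(\kappa)$, its error for bounded $\theta$ is

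$$O\Big(\frac{\kappa}{\varepsilon\theta}\cdot\log^{1.5}t\cdot\log^{1+\theta}\kappa\cdot\log\frac1\beta\Big).\tag{1}$$

The proof has two interacting parts. Successive instances of the sparse vector technique (SVT) [10], run on discounted queries, decide when to double $\tilde\tau_t$. Each change starts a new binary mechanism on a newly truncated stream. Privacy rests on the SVT theorem, group privacy, and the composition of mechanisms started at data-dependent times.

We know of no other proof of (1). Andersson et al. [1] recently obtained sharp bounds for unbounded streams, but under approximate DP and with a given cap on participation. George et al. [11] study continual mean estimation, also with a given cap. They split each user's samples into blocks of doubling size and keep one binary mechanism per size. Our layers are this decomposition.

### C. Related work in the static setting

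R2T [4] chooses a truncation threshold by post-processing noisy answers. Closer to our approach, Dong et al. [5] split a sum into dyadic ranges with geometrically growing noise, and cut after the last range that passes a test.

Our cutting rule instead maximizes a cumulative sum minus a linear term. This is the *inverse process* of isotonic estimation, due to Groeneboom [12] and surveyed in [7]. Hay et al. [13] earlier used monotonicity to post-process private answers.

### D. Our results

Let $\mathrm{Bias}(\tau)=\sum_u\max(n_u(t)-\tau,0)$ be the number of items lost by truncating at $\tau$. Theorem III.4 gives an $\varepsilon$-user-DP mechanism whose error, with probability $1-\beta$, is

$$O\Big(\min_{\tau}\big(\mathrm{Noise}(\tau)+\mathrm{Bias}(\tau)\big)\Big).\tag{2}$$

Setting $\tau=\kappa$ gives (1), with the same dependence on every parameter. Setting $\tau$ to the threshold chosen in [6] gives their finer bound of noise plus bias. As in [6], the mechanism also announces a threshold $\tilde\tau_t\le2\kappa$ and overestimates by at most $O(\mathrm{Noise}(\tilde\tau_t))$. The mechanism and the absolute constants differ from theirs.

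The simplification is that the noisy counts already reveal where to truncate, so no second private mechanism is needed. Privacy follows from one density ratio. Utility follows from one Chernoff bound and Chebyshev's sum inequality.

## II. Preliminaries

### A. Notation

Let $[n]=\{1,\dots,n\}$ and $\log x=\max\{1,\log_2x\}$, with $\log0=1$. Let $\ell(n)$ be the number of binary digits of $n$, with $\ell(0)=0$. We assume $0<\beta\le1$. From here on, all constants hidden by $O(\cdot)$ are absolute.

The distribution $\mathrm{Lap}(b)$ has density $e^{-|z|/b}/(2b)$ and moment generating function $1/(1-b^2x^2)$ for $|x|<1/b$.

*Chebyshev's sum inequality* states that if $a_1\ge\dots\ge a_g$ and $b_1\le\dots\le b_g$, then $\sum a_ib_i\le(\frac1g\sum a_i)\sum b_i$. It follows by expanding $\sum_{i,j}(a_i-a_j)(b_i-b_j)\le0$.

### B. Dyadic intervals and their noise

A *dyadic interval* is a set of integers $I=[q2^h,(q+1)2^h)$ with integers $q\ge1$ and $h\ge0$. All its elements have the same number of binary digits, which we denote by $\ell(I)$. We use two facts.

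- Time $s$ lies in exactly $\ell(s)$ dyadic intervals, one for each $h<\ell(s)$. Hence $\sum_{I\ni s}1/\ell(I)=1$.
- With $L=\ell(t)$, the set $[t]$ has a partition $P_t$ into at most $2L$ dyadic intervals, each with $\ell(I)\le L$. Take $[2^h,2^{h+1})$ for $0\le h\le L-2$. Then cut $[2^{L-1},t]$ according to the binary expansion of its length, longest piece first.

**Lemma II.1.** *Let $Z_1,\dots,Z_L$ be independent, each a sum of at most $2L$ independent Laplace variables of scale at most $L$. Let $\lambda=2L^{1.5}\ln(10/\beta)$. Fix a family of nonempty subsets of $[L]$, no two of the same size. With probability at least $1-\beta/2$, the average of the $Z_i$ over every set in the family lies in $(-\lambda,\lambda)$.*

*Proof.* For $\sigma=2L^{1.5}$, Bernoulli's inequality gives

$$\mathsf E\,e^{\pm Z_i/\sigma}\le\Big(1-\frac1{4L}\Big)^{-2L}\le2.$$

By Markov's inequality, a set of size $d$ fails with probability at most $2\cdot2^de^{-d\lambda/\sigma}=2(\beta/5)^d$. The sum over $d\ge1$ is $2\beta/(5-\beta)\le\beta/2$. □

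## III. Continual Counting under User-DP

### A. Splitting the stream into layers

Place the $r$-th item of each user in *layer* $\ell(r)$. Layer 1 thus holds every user's first item, layer 2 the next two, layer 3 the next four, and so on. Let $c_i(I)$ be the number of items of layer $i$ that arrive during $I$.

Using the budget series of [6], define for $i\ge1$

$$\varepsilon_i=\frac{\varepsilon\theta}{(i+1)^{1+\theta}},\qquad b_i=\frac{2^i}{\varepsilon_i},$$

and put $b_0=0$. Then $\sum_i\varepsilon_i\le\varepsilon\theta\int_1^\infty x^{-1-\theta}dx=\varepsilon$. Also $b_{i+1}\ge2b_i$, so $\sum_{i\le j}b_i\le2b_j$. We measure layer $i$ in units of $b_i$.

**Lemma III.1.**

*(i) For neighboring streams, the two sets of arrival times of layer $i$ have a symmetric difference of size at most $2^i$.*

*(ii) For every $t$, the sequence $a_i=c_i([t])/b_i$ is nonincreasing in $i$.*

*Proof.* (i) Only one user's items can disappear or change layer. That user has at most $2^{i-1}$ items in layer $i$ in each of the two streams.

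(ii) A user who appears in layer $i+1$ has at most $2^i$ items there, and exactly $2^{i-1}$ in layer $i$. So $c_{i+1}([t])\le2c_i([t])$, while $b_{i+1}\ge2b_i$. □

### B. The mechanism

For every layer $i$ and dyadic interval $I$, define the table entry

$$A(i,I)=\frac{c_i(I)}{b_i}+\mathrm{Lap}(\ell(I)).$$

The noises are independent. Each entry is drawn when first needed and reused afterwards.

Adding up all layers would include the large noise of the high, empty ones, so we must cut somewhere. Testing each layer separately calls for a union bound over layers, which leaves an extra factor in (1). We instead charge a fixed price $2\lambda$ per layer and keep the most profitable prefix.

> **Algorithm 1: LayeredCount.**
> **Input:** $D,\varepsilon,\beta,\theta$.
> For $t=1,2,\dots$:
> 1. Set $L\leftarrow\ell(t)$ and $\lambda\leftarrow2L^{1.5}\ln(10/\beta)$.
> 2. For $i\in[L]$, set $Y_i\leftarrow\sum_{I\in P_t}A(i,I)$.
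> 3. Let $m$ be the first $j\in\{0,\dots,L\}$ maximizing $S_j=\sum_{i\le j}(Y_i-2\lambda)$.
> 4. Output $\widetilde F_{\rm cnt}(D_t)\leftarrow\sum_{i\le m}b_iY_i$ and $\tilde\tau_t\leftarrow2^m-1$.

The algorithm is online, because an item's layer is known on arrival and all intervals of $P_t$ end by time $t$.

**Lemma III.2.** *LayeredCount satisfies $\varepsilon$-user-DP.*

*Proof.* Take neighboring streams with counts $c_i,c_i'$, and let $\Delta_i$ be the symmetric difference in Lemma III.1(i). As for the Laplace mechanism [8], the log-ratio of the two joint densities of any finite set of entries is at most

$$\sum_i\sum_I\frac{|c_i(I)-c_i'(I)|}{b_i\,\ell(I)}
\le\sum_i\frac1{b_i}\sum_{s\in\Delta_i}\sum_{I\ni s}\frac1{\ell(I)}
=\sum_i\frac{|\Delta_i|}{b_i}\le\sum_i\varepsilon_i\le\varepsilon .$$

Every finite prefix of the output is a fixed function of a fixed finite set of entries, so it satisfies the privacy inequality. The monotone class theorem extends the inequality to events about the infinite output. □

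### C. Utility

Fix $D$ and $t$. Every item of $D_t$ lies in one of the first $L$ layers, so $F_{\rm cnt}(D_t)=\sum_{i\le L}a_ib_i$. Moreover, $Y_i=a_i+Z_i$ with the $Z_i$ as in Lemma II.1.

Call layer $i$ *heavy* if $a_i>\lambda$. By Lemma III.1(ii), the heavy layers are $1,\dots,p$ for some $p\ge0$ that does not depend on the noise. It suffices to control averages of the noise on the two sides of this one index.

**Lemma III.3.** *With probability at least $1-\beta$, we have $m\le p$ and*

$$-12\lambda b_p-\sum_{i>p}a_ib_i\;\le\;\widetilde F_{\rm cnt}(D_t)-F_{\rm cnt}(D_t)\;\le\;8\lambda b_m .$$

*Proof.* Apply Lemma II.1 to the blocks of consecutive layers that end at $p$, and again to those that start at $p+1$. With probability at least $1-\beta$, the average of the $Z_i$ over every such block lies in $(-\lambda,\lambda)$. Assume this holds.

For $j>p$, the average of $Y_{p+1},\dots,Y_j$ is below $2\lambda$, so $S_j<S_p$. Hence $m\le p$. Put $g=p-m$ and write

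$$\widetilde F_{\rm cnt}(D_t)-F_{\rm cnt}(D_t)=\underbrace{\sum_{i\le m}b_iZ_i}_{N}-\underbrace{\sum_{m<i\le p}a_ib_i}_{H}-\sum_{i>p}a_ib_i .$$

*The noise $N$.* For $i\le p$, the variable $Z_i$ is the sum over the block $[i,p]$ minus the sum over the possibly empty block $[i+1,p]$. Thus $|Z_i|\le(2(p-i)+1)\lambda$. Substituting $i=m-d$ gives

$$|N|\le\lambda b_m\sum_{d\ge0}\frac{2g+2d+1}{2^d}=(4g+6)\lambda b_m\le6\cdot2^g\lambda b_m\le6\lambda b_p.\tag{3}$$

*The dropped heavy layers $H$.* If $g=0$, then $H=0$. Otherwise $S_p\le S_m$ says that $Y_{m+1},\dots,Y_p$ average at most $2\lambda$, so $a_{m+1},\dots,a_p$ average at most $3\lambda$. Chebyshev's sum inequality gives

$$H\le3\lambda\sum_{m<i\le p}b_i\le6\lambda b_p.$$

Together with (3), this proves the lower bound.

Since these layers are heavy, we also have $H\ge\lambda b_m\sum_{d=1}^g2^d\ge(4g-2)\lambda b_m$. By (3), $N-H\le8\lambda b_m$, which proves the upper bound. □

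**Theorem III.4.** *For any $\varepsilon,\theta>0$ and $0<\beta\le1$, LayeredCount satisfies $\varepsilon$-user-DP on infinite streams. For every $D$ and $t$, with probability at least $1-\beta$, both of the following hold.*

*(i) $\tilde\tau_t\le2\kappa(D_t)$ and $\widetilde F_{\rm cnt}(D_t)-F_{\rm cnt}(D_t)\le O(\mathrm{Noise}(\tilde\tau_t))$.*

*(ii) For all integers $\tau\ge0$ simultaneously,*

$$\big|\widetilde F_{\rm cnt}(D_t)-F_{\rm cnt}(D_t)\big|=O\big(\mathrm{Noise}(\tau)+\mathrm{Bias}(\tau)\big).$$

*In particular, the error is $O(\mathrm{Noise}(\kappa(D_t)))$, which gives (1).*

*Proof.* Privacy is Lemma III.2. Assume the conclusion of Lemma III.3. For $\tau\ge1$ we have $2^{\ell(\tau)}\le2\tau$ and $\ell(\tau)\le\log\tau+1$. Since also $L\le2\log t$ and $b_0=0$, it follows that

$$\lambda b_{\ell(\tau)}=O(\mathrm{Noise}(\tau))\quad\text{for all }\tau\ge0.\tag{4}$$

(i) If $m\ge1$, then layer $m$ is heavy and therefore nonempty, so $2^{m-1}\le\kappa(D_t)$. If $m=0$, then $\tilde\tau_t=0$. In both cases $\tilde\tau_t\le2\kappa(D_t)$. As $m=\ell(\tilde\tau_t)$, the error bound follows from (4).

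(ii) The minimum of $\lambda b_i$ and $a_ib_i$ is the former for $i\le p$ and the latter for $i>p$. So the absolute error is at most

$$12\sum_i\min(\lambda b_i,\,a_ib_i)\le24\lambda b_{\ell(\tau)}+12\sum_{i>\ell(\tau)}c_i([t]).$$

No item in a layer above $\ell(\tau)$ is among its owner's first $\tau$ items. The last sum is therefore at most $\mathrm{Bias}(\tau)$, and (4) completes the proof. □

**Remark 1.** The parameter $\beta$ enters only in post-processing. Using $\beta/(2t^2)$ at time $t$ makes the guarantee hold at all times simultaneously, with $\log(t/\beta)$ in place of $\log(1/\beta)$.

**Remark 2.** LayeredCount stores one counter per user and $O(\log^2t)$ further numbers. It never revisits an item, so truncated items need not be buffered.

## Appendix A. One Announced Threshold for Both Ends

In [6], the same threshold $\tilde\tau_t$ appears at both ends of the error interval. Theorem III.4 uses the announced threshold at the upper end and the best threshold at the lower end. For completeness, we derive the single-threshold form from the same table by changing the rule for keeping layers. Nothing above depends on this appendix.

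The rule is a closed form of SVT with Gumbel noise, a variant used in [3]. We analyze it directly. The layers remain independent, and no counter is restarted.

**Proposition A.1.** *There is an $\varepsilon$-user-DP mechanism announcing $\tilde\tau_t$ such that, for every $D$ and $t$, with probability at least $1-\beta$, we have $\tilde\tau_t\le2\kappa(D_t)$ and*

$$-O(\mathrm{Noise}(\tilde\tau_t)+B)\le\widetilde F_{\rm cnt}(D_t)-F_{\rm cnt}(D_t)\le O(\mathrm{Noise}(\tilde\tau_t)).$$

*Proof.* Put

$$\beta_i=\frac{\beta}{4i^2},\qquad V_i(t)=\sum_{s=1}^t\frac{\beta_i}{2s^2}\,e^{c_i([s])/b_i}.$$

Draw $X_1,X_2,\dots$ with $\Pr[X_i>v]=1/(1+v)$ for $v\ge0$, independently of each other and of the table. Layer $i$ is *open* at time $t$ if $X_i\le V_i(t)$. Output the sum of $b_iY_i$ over the open layers $i\le L$. Announce $\tilde\tau_t=2^m-1$, where $m$ is the highest such layer, or $0$ if there is none.

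*Privacy.* Layer $i$ first opens at time $s$, or is still closed at time $T$, with respective probabilities

$$\frac{V_i(s)-V_i(s-1)}{(1+V_i(s-1))(1+V_i(s))}\qquad\text{and}\qquad\frac1{1+V_i(T)}.$$

By Lemma III.1(i), each of the at most three factors changes by a ratio of at most $e^{\varepsilon_i}$ between neighbors. Multiplying over the layers and including the table gives $4\varepsilon$-user-DP. Replacing $\varepsilon$ with $\varepsilon/4$ affects only constants.

*Bias.* An empty layer has $V_i(t)\le\beta_i$, so it is open with probability at most $\beta_i$. A layer with $a_i\ge\ln(2t^2/\beta_i^2)$ has $V_i(t)\ge1/\beta_i$, so it is closed with probability at most $\beta_i$. With probability at least $1-\sum_i\beta_i\ge1-\beta/2$, neither happens to any layer. Then $\tilde\tau_t\le2\kappa$, and every closed layer $i\le L\le t$ has $a_i=O(\log(t/\beta))$. Layers above $\ell(\kappa)$ are empty, so the closed layers hold $O(b_{\ell(\kappa)}\log(t/\beta))=O(B)$ items.

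*Noise.* Condition on the $X_i$, which fixes $m$, and apply Lemma II.1 to the blocks ending at $m$. With probability at least $1-\beta/2$, we have $|Z_i|\le(2(m-i)+1)\lambda$ for all $i\le m$. The noise then has absolute value at most $\sum_{i\le m}b_i|Z_i|\le6\lambda b_m$, which is $O(\mathrm{Noise}(\tilde\tau_t))$ by (4). □
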